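# Distributed biased min-consensus within ε of the minimum time: time-invariant control strategies and input-to-state stability analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed biased min-consensus protocol (DBMC) computes shortest path distances by local interactions in continuous time. Existing designs meet a user-assigned deadline through a gain schedule that diverges at the deadline. This paper gives a continuous, time-invariant, memoryless protocol that needs no such schedule and is time-optimal up to an arbitrarily small additive constant. We assume delay-free communication on a finite directed graph with positive weights in which every node can reach a source. All nodes obey a speed limit $|\dot x_i|\le k(x_i)$, where $k$ is positive, continuous, and non-decreasing on $[0,\infty)$. Given $\epsilon>0$, the protocol reaches the exact distances, on every such graph and from every initial state, at most $\epsilon$ later than the fastest centralized controller with the same limit. It uses no global information. A constant $k$ gives bounded inputs. A quadratic $k$ gives any pre-specified settling time, and the smallest possible error bound after that time when the weights vary in compact positive intervals. A second time-invariant protocol meets a pre-specified deadline for generalized distances with continuous, monotone, uniformly progressive kernels and non-negative source values. Finally, for non-negative initial states and weights bounded away from zero, the nominal DBMC is exponentially input-to-state stable at every rate below its feedback gain.

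**Index Terms:** Biased min-consensus, shortest path problem, pre-specified finite time control, time-optimal control, input-to-state stability.

## I. Introduction

In a min-consensus protocol, each agent moves toward the smallest state among its neighbors. Zhang and Li [1] added the edge weights to the states being compared. The equilibrium of the resulting distributed biased min-consensus protocol (DBMC) is the vector of distances to a set of sources. DBMC is local and needs no special initialization, which makes it useful in routing and path planning. The layers that use the distances must wait for them, so the settling time of DBMC is a central concern.

DBMC is globally asymptotically stable [1] and converges exponentially from overestimates [2]. Its discrete-time versions converge in a graph-dependent number of steps [3], [4]. Mo and Wang [5, Theorem 3] obtained exact convergence in a pre-specified finite time (PT), from overestimated initial states, with a gain that diverges at the deadline. They also established exponential input-to-state stability (expISS) of the nominal protocol for non-negative initial states and gains $1<\eta<1/\zeta$, where $\zeta$ depends on the graph [5, Theorem 5]. Huang, Zhou and Mo [6] bounded the error of the PT protocol under weight disturbances, and proposed stopping it early to avoid the singular gain.

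The strongest results we know are those of Mo, Qin and Dasgupta [7], who allow directed graphs, generalized distances and arbitrary initial states. Their time-invariant protocol converges in finite time, with a bound that grows at least linearly in the number of non-source nodes [7, Theorem 5]. Multiplying it by a diverging gain schedule gives convergence strictly before the deadline [7, Theorem 6]. The PT designs of [5]–[7] thus need a common clock and stop acting at the deadline. We show in Section V that, with fixed parameters, they also need unbounded inputs as the network grows, even for initial errors of size one.

This paper compares a distributed protocol with the best possible controller, one that knows all distances in advance and is restricted only by the actuators. The contributions are as follows.

- For every common continuous positive speed limit that is non-decreasing on $[0,\infty)$, we give a continuous, time-invariant, memoryless protocol that settles within $\epsilon$ of the centralized minimum time. This holds for every initial state and every positively weighted graph in which all nodes reach a source (Theorem 2). No continuous time-invariant feedback achieves $\epsilon=0$. PT stabilization without a clock, overestimation or graph parameters is a special case (Corollary 1).
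- We obtain time-invariant PT stabilization for generalized distances with continuous, monotone, uniformly progressive kernels and non-negative source values (Theorem 3).
- When the weights vary in compact positive intervals, the PT form of the first protocol attains the optimal error bound by the deadline and keeps it afterwards (Theorem 4). From non-negative initial states, the nominal DBMC is expISS with the same ultimate bound for all gains $\eta>0$ and all rates $p<\eta$ (Theorem 5).

Several ingredients are classical. Cortés [8] showed that discontinuous signum feedback reaches consensus in a time determined by the spread of the initial states. Smoothing a signum in a boundary layer comes from sliding mode control [9]. Fractional powers, superlinear growth and bounded changes of variable are the usual tools for finite, fixed and predefined settling times [10]–[12]. The new step is the choice of boundary layer. Its width on an edge is the increment of one bounded function of the state, so the widths telescope along every path.

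Section II introduces the setting. Section III presents the two control strategies, and Section IV treats perturbations. Section V compares the first strategy with earlier ones, and Section VI concludes. Proofs not given in the text are in the Appendix.

## II. Preliminary knowledge

Let $G=(V,E)$ be a directed graph with $n$ nodes and no self-loops. Node $i$ reads, without delay, the states of its neighbors $\mathcal N(i)=\{j:(i,j)\in E\}$, and it knows the weights $w_{ij}$ of these edges. Undirected graphs are a special case. We write $a^+=\max\{a,0\}$ and $|\cdot|_\infty$ for the maximum norm. Inequalities between vectors are componentwise.

**Assumption 1.** The source set satisfies $\emptyset\ne S\subsetneq V$, every node has a directed path to $S$, and all weights are positive.

The distances to $S$ obey Bellman's equation
$$
d_i=0\quad(i\in S),\qquad d_i=\min_{j\in\mathcal N(i)}\{d_j+w_{ij}\}\quad(i\notin S).\tag{1}
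$$
Following [5], a minimizing $j$ is called a *true parent* of $i$. Except in Section III-B, the sources are held at $x_i\equiv0$. Protocols are written for non-source nodes only. The nominal DBMC is
$$
\dot x_i=\eta\,(m_i-x_i),\qquad m_i=\min_{j\in\mathcal N(i)}\{x_j+w_{ij}\},\tag{2}
$$
and the state error is $e(t)=x(t)-d$.

**Definition 1.** The *settling time* of a trajectory is the least $t_s\ge0$ such that $x(t)=d$ for all $t\ge t_s$.

In a perturbed protocol, each $w_{ij}$ is replaced by a signal $w_{ij}(t)$.

**Assumption 2.** Each $w_{ij}(t)$ is measurable. Both $w_{ij}$ and all values $w_{ij}(t)$ lie in an interval $[\underline w_{ij},\overline w_{ij}]\subset(0,\infty)$.

Let $\underline d$ and $\overline d$ be the distances for the weights $\underline w$ and $\overline w$, so that $\underline d\le d\le\overline d$. Such comparison graphs are used in [3], [6]. The nodes do not know these intervals. The unperturbed case is $\underline w=\overline w=w$.

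Solutions are locally absolutely continuous, and differential relations hold almost everywhere. We use two elementary facts throughout.

- Let $W=\max_i h_i$ for finitely many locally absolutely continuous $h_i$, and call $i$ *active* at $t$ if $h_i(t)=W(t)$. For almost every $t$, $\dot W=\dot h_i$ for every active $i$, because $W-h_i$ has a minimum there.
- If $\dot W\le0$ whenever $W>0$, then $W^+$ is non-increasing.

## III. Time-invariant pre-specified finite time control strategies

### A. The near-minimum time control strategy

Any protocol can be accelerated by scaling its input, so settling times should be compared under a common constraint. We impose
$$
|\dot x_i|\le k(x_i),\qquad i\in V.\tag{3}
$$

**Assumption 3.** The function $k:\mathbb R\to(0,\infty)$ is continuous, and it is non-decreasing on $[0,\infty)$.

Define
$$
K(a)=\int_0^a\frac{ds}{k(s)},\qquad \tau=\max_{i\in V}\big|K(x_i(0))-K(d_i)\big|.\tag{4}
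$$
Constraint (3) says that $K(x_i)$ moves at speed at most one. Hence no trajectory obeying (3) reaches $d$ before time $\tau$. A controller that knows $d$ attains $\tau$ by moving each node to its target at full speed. Thus $\tau$ is the *centralized minimum time*.

Fix $\epsilon>0$, and let
$$
\Delta=\frac\epsilon5,\qquad \psi(z)=\frac\Delta2\Big(1+\frac{z}{|z|+\Delta}\Big).
$$
This function is $C^1$, its derivative decreases on $[0,\infty)$, and
$$
0<\psi<\Delta,\qquad \psi(0)=\Delta/2,\qquad 0<\psi'\le1/2.\tag{5}
$$
For each neighbor $j$, node $i$ computes a residual and a layer width,
$$
r_{ij}=K(x_j^++w_{ij})-K(x_i),\qquad \delta_{ij}=\psi(K(x_i))-\psi(K(x_j)).
$$
The proposed protocol is
$$
\boxed{\;\dot x_i=k(x_i)\min_{j\in\mathcal N(i)}\sigma(r_{ij},\delta_{ij}),\qquad
\sigma(r,\delta)=\operatorname{sgn}(r)\sqrt{\frac{|r|}{\max\{|r|,\delta\}}}\;}\tag{6}
$$
It uses the same local data as (2). Its only design parameters are $k$ and $\epsilon$.

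If $\delta_{ij}\le0$, then $x_i\le x_j$, so $r_{ij}>0$ and $\sigma(r_{ij},\delta_{ij})=1$. The denominator in (6) therefore never vanishes, and the right-hand side is jointly continuous in the state and the positive weights. For $\delta>0$ and $\theta\in[0,1]$,
$$
r\ge\theta\delta\implies\sigma(r,\delta)\ge\sqrt\theta,\qquad
r\le-\theta\delta\implies\sigma(r,\delta)\le-\sqrt\theta.\tag{7}
$$

The analysis is simplest in the coordinates $z_i=K(x_i)$. On the open interval $K(\mathbb R)$, put $F_w(z)=K\big((K^{-1}(z))^++w\big)$. Then (6) becomes
$$
\dot z_i=v_i:=\min_{j\in\mathcal N(i)}\sigma\big(F_{w_{ij}}(z_j)-z_i,\ \psi(z_i)-\psi(z_j)\big).\tag{8}
$$
The value $F_w(z)$ increases with $w$. As a function of $z$, it is constant for $z\le0$. For $z=K(a)>0$ its derivative is $k(a)/k(a+w)$, which lies in $(0,1]$ by Assumption 3. Consequently
$$
F_w(z)-F_w(z')\le(z-z')^+\qquad\text{for all }z,z'\in K(\mathbb R).\tag{9}
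$$

Although (6) is not Lipschitz, it is well posed in forward time.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For arbitrary real initial states of the non-source nodes, (6) with weights $w_{ij}(t)$ has a unique solution on $[0,\infty)$. This solution obeys (3), and it is $C^1$ if the weights are constant. The functions*
$$
\overline M(t)=\max_{i\in V}\{x_i(t)-\overline d_i\},\qquad \underline M(t)=\max_{i\in V}\{\underline d_i-x_i(t)\}
$$
*are non-increasing.*

The functions $\overline M$ and $\underline M$ are the analogues of those in [5, Lemmas 2 and 3]. They give no rate, because a node with the largest error may have zero residual. We therefore tilt the errors by $\psi$. With $\overline z_i=K(\overline d_i)$, $\underline z_i=K(\underline d_i)$ and $\theta\in[0,1]$, define
$$
\overline W_\theta=\max_{i\in V}\{z_i-\overline z_i-\theta\psi(z_i)\},\qquad
\underline W_\theta=\max_{i\in V}\{\underline z_i-z_i-\theta\psi(z_i)\}.\tag{10}
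$$
The next lemma is the key estimate. It gives every node with the largest positive tilted error a speed that does not depend on the graph.

**Lemma 1.** *Suppose Assumptions 1–3 hold, and let $\theta\in[0,1]$.*

*(a) If $\overline W_\theta>0$, every active node $i$ is a non-source node with $v_i\le-\sqrt\theta$.*

*(b) If $\underline W_\theta>0$, every active node $i$ is a non-source node with $v_i\ge\sqrt\theta$.*

*Proof.* A source contributes $-\theta\psi(0)\le0$ to either maximum, so it is not active when that maximum is positive.

(a) Write $W=\overline W_\theta$, and let $j$ be a true parent of $i$ for the weights $\overline w$. Then $\overline z_i=F_{\overline w_{ij}}(\overline z_j)>\overline z_j$, so
$$
z_j-\theta\psi(z_j)\le\overline z_j+W<\overline z_i+W=z_i-\theta\psi(z_i).
$$
The map $z\mapsto z-\theta\psi(z)$ is increasing by (5). Hence $z_j<z_i$ and $\delta_{ij}>0$. By (9), and since $W+\theta\psi(z_j)>0$,
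$$
F_{w_{ij}(t)}(z_j)\le F_{\overline w_{ij}}(z_j)\le\overline z_i+(z_j-\overline z_j)^+
\le\overline z_i+W+\theta\psi(z_j)=z_i-\theta\delta_{ij}.
$$
Thus $r_{ij}\le-\theta\delta_{ij}$, and (7) gives $v_i\le\sigma(r_{ij},\delta_{ij})\le-\sqrt\theta$.

(b) Write $W=\underline W_\theta$, and take any $j\in\mathcal N(i)$. If $\delta_{ij}\le0$, then $\sigma(r_{ij},\delta_{ij})=1$. Suppose $\delta_{ij}>0$. Bellman's equation gives $F_{\underline w_{ij}}(\underline z_j)\ge\underline z_i$, so by (9),
$$
F_{w_{ij}(t)}(z_j)\ge F_{\underline w_{ij}}(z_j)\ge\underline z_i-(\underline z_j-z_j)^+
\ge\underline z_i-W-\theta\psi(z_j)=z_i+\theta\delta_{ij}.
$$
By (7), $\sigma(r_{ij},\delta_{ij})\ge\sqrt\theta$. Taking the minimum over $j$ proves (b). ∎

We apply Lemma 1 in two stages. With $\theta=1$, the active nodes move at full speed until all errors in $z$ are at most $\Delta$. We then lower $\theta$ to zero over an interval of length $4\Delta$. The parameter $\theta$ belongs to the proof and does not appear in the protocol.

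**Lemma 2.** *Suppose Assumptions 1–3 hold, and let*
$$
\tau_0=\max_{i\in V}\max\{z_i(0)-\overline z_i,\ \underline z_i-z_i(0)\}\ge0.\tag{11}
$$
*The solution of (6) satisfies $\underline d\le x(t)\le\overline d$ for all $t\ge\tau_0+\epsilon$.*

*Proof.* *First stage.* Take $\theta=1$. Both functions in (10) start at values at most $\tau_0$. Whenever $\underline W_1>0$, Lemma 1 gives, for an active $i$,
$$
\tfrac{d}{dt}\underline W_1=-(1+\psi'(z_i))v_i\le-1.
$$
Hence $\underline W_1\le0$ for $t\ge\tau_0$.

Whenever $\overline W_1>0$, an active node has $z_i=\overline W_1+\overline z_i+\psi(z_i)>\overline W_1$. Therefore $\psi'(z_i)\le s$, where $s=\psi'(\overline W_1)\in(0,1/2]$, and
$$
\tfrac{d}{dt}\overline W_1=(1-\psi'(z_i))v_i\le-(1-s).
$$
Let $Y=\overline W_1+2\psi(\overline W_1)-\Delta$. By (5), $Y$ has the sign of $\overline W_1$, and $Y(0)\le\tau_0+\Delta$. Whenever $Y>0$,
$$
\dot Y\le-(1+2s)(1-s)=-1-s(1-2s)\le-1.
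$$
So both $\overline W_1$ and $\underline W_1$ are non-positive at $t_1=\tau_0+\Delta$.

*Second stage.* For $t\ge t_1$, let
$$
\theta(t)=\Big[\Big(1-\frac{t-t_1}{4\Delta}\Big)^+\Big]^2,\qquad\text{so that}\qquad \dot\theta=-\frac{\sqrt\theta}{2\Delta}.
$$
By (5), $-\dot\theta\,\psi(z_i)\le\sqrt\theta/2$. Whenever the respective function is positive, Lemma 1 yields
$$
\tfrac{d}{dt}\overline W_{\theta(t)}=(1-\theta\psi'(z_i))v_i-\dot\theta\psi(z_i)\le-\tfrac12\sqrt\theta+\tfrac12\sqrt\theta=0,
$$
$$
\tfrac{d}{dt}\underline W_{\theta(t)}=-(1+\theta\psi'(z_i))v_i-\dot\theta\psi(z_i)\le-\sqrt\theta+\tfrac12\sqrt\theta\le0.
$$
Both functions therefore remain non-positive. For $t\ge t_1+4\Delta=\tau_0+\epsilon$ we have $\theta(t)=0$, and hence $\underline z_i\le z_i(t)\le\overline z_i$ for all $i$. ∎

The main result follows.

**Theorem 2.** *Let $k$ satisfy Assumption 3, and let $\epsilon>0$. On every graph with constant weights satisfying Assumption 1, and for arbitrary real initial states of the non-source nodes, the solution of (6) obeys (3), has non-increasing error $|e(t)|_\infty$, and has settling time*
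$$
\tau\le t_s\le\tau+\epsilon,\tag{12}
$$
*where $\tau$ is the centralized minimum time (4). Under any continuous time-invariant state feedback obeying (3), even a centralized one, no trajectory with $x(0)\ne d$ has settling time $\tau$.*

*Proof.* With $\underline w=\overline w=w$ we have $\tau_0=\tau$ and $|e|_\infty=\max\{\overline M,\underline M\}$. The claims about (6) follow from Theorem 1, Lemma 2 and the observation after (4).

For the last claim, suppose a solution of $\dot x=f(x)$, with $f$ continuous, obeys (3) and settles at $\tau>0$. Then $f(d)=0$. A node $i$ attaining the maximum in (4) must satisfy $|f_i(x(t))|=k(x_i(t))$ throughout $[0,\tau)$. Letting $t\to\tau$ gives $|f_i(d)|=k(d_i)>0$, a contradiction. ∎

**Corollary 1.** *Under Assumption 1, with constant weights, the following hold for all initial states.*

*(a) If $k\equiv U>0$, then (6) satisfies $|\dot x_i|\le U$ and $t_s\le|e(0)|_\infty/U+\epsilon$.*

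*(b) Given $T>\epsilon$, choose*
$$
k(a)=\frac{\pi(1+a^2)}{T-\epsilon},\qquad\text{so that}\qquad K(a)=\frac{T-\epsilon}{\pi}\arctan a.\tag{13}
$$
*Then (6) satisfies $x(t)=d$ for all $t\ge T$.*

*Proof.* In (a), $\tau=|e(0)|_\infty/U$. In (b), the range of $K$ has length $T-\epsilon$, so $\tau<T-\epsilon$. ∎

**Remark 1.** Part (b) gives the conclusion of [5, Theorem 3] without overestimation and without a time-varying gain. Its input never exceeds $k(|d|_\infty+|e(0)|_\infty)$. Since (6) is time-invariant, the guarantee applies again, with no restart, after any change of weights or edges that preserves Assumption 1.

**Remark 2.** The layers $\delta_{ij}$ are thin on short edges and at large distances, so the modulus of continuity of (6) is not uniform over graphs. The results concern the delay-free continuous-time model of [5]–[7]. They do not bound the number of steps of a sampled implementation.

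### B. The control strategy for generalized distances

As in [7], let each edge carry a kernel $f_{ij}$ in place of $a\mapsto a+w_{ij}$.

**Assumption 4.** Each $f_{ij}:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. It is also uniformly progressive: $f_{ij}(a)\ge a+w_{ij}$ for a constant $w_{ij}>0$ known to node $i$. Each source is held at a value $d_i\ge0$.

For $i\notin S$, let $d_i$ be the least value obtained by composing the kernels along a path that ends at the first source it meets. Deleting a cycle cannot increase this value, so the minimum exists and
$$
d_i=\min_{j\in\mathcal N(i)}f_{ij}(d_j).
$$

A steep kernel can amplify errors, so the analogue of (9) may fail, and we do not claim time-optimality here. A deadline can still be met by a state-dependent gain. Put
$$
\mu_i=\min_{j\in\mathcal N(i)}f_{ij}(x_j^+),\qquad
\omega_i=\min\Big\{1,\min_{j\in\mathcal N(i)}w_{ij}\Big\},\qquad
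\phi(r)=\pi\operatorname{sgn}(r)\sqrt{|r|}\,(1+|r|),
$$
and consider
$$
\dot x_i=\frac{(2+\max\{x_i,\mu_i\})^2}{T\omega_i}\,\phi(\mu_i-x_i).\tag{14}
$$
As in [7], the proof treats nodes in increasing order of distance. The gain in (14) makes the successive waiting times telescope. For $b\ge-1$, define
$$
T_b=T\,\frac{1+b}{2+b}\in[0,T).
$$

**Lemma 3.** *Suppose Assumptions 1 and 4 hold, and let $T>0$. From every initial state, (14) has a solution. Every maximal solution is bounded, is defined on $[0,\infty)$, and satisfies, for all $i\in V$:*

*(a) $x_i(t)\le d_i$ for $t\ge T_{d_i}$;*

*(b) $x_i(t)^+\ge\min\{b,d_i\}$ for all $b\ge-1$ and $t\ge T_b$.*

**Theorem 3.** *Suppose Assumptions 1 and 4 hold, and let $T>0$. For arbitrary real initial states of the non-source nodes, every solution of the continuous, time-invariant protocol (14) satisfies*
$$
x_i(t)=d_i\qquad\text{for all }t\ge T\,\frac{1+d_i}{2+d_i}.
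$$
*In particular, the whole network settles strictly before $T$.*

*Proof.* Sources are at their targets throughout. A non-source node has $d_i>0$, so Lemma 3(b) with $b=d_i$ gives $x_i(t)\ge d_i$ for $t\ge T_{d_i}$. Lemma 3(a) gives the reverse inequality. ∎

Unlike [7, Theorem 6], this result needs neither a gain schedule nor Lipschitz kernels. It does assume non-negative source values, which [7] does not require.

## IV. Input-to-state stability analysis

We return to additive distances with perturbed weights. Define
$$
\beta=\max_{i\in V}\max\{\overline d_i-d_i,\ d_i-\underline d_i\}.\tag{15}
$$
The constant signals $\overline w$ and $\underline w$ satisfy Assumption 2. Hence no protocol that converges to the correct distances for all constant weights can guarantee an ultimate error below $\beta$.

Let $u_{ij}(t)=w_{ij}(t)-w_{ij}$ and $\|u\|_\infty=\sup_t|u(t)|_\infty$. With the smallest intervals allowed by Assumption 2, we have $\beta\le(n-1)\|u\|_\infty$, because a shortest path has at most $n-1$ edges. An estimate
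$$
|e(t)|_\infty\le c\,\mathrm e^{-pt}|e(0)|_\infty+\beta\tag{16}
$$
is therefore an expISS estimate of the form used in [5], with the optimal ultimate bound.

**Theorem 4.** *Suppose Assumptions 1–3 hold. From every initial state, the solution of (6) lies in the box $\{x:\underline d\le x\le\overline d\}$ for all $t\ge\tau_0+\epsilon$, and no trajectory obeying (3) enters this box before $\tau_0$. With $k$ given by (13),*
$$
|e(t)|_\infty\le|e(0)|_\infty+\beta\quad(t<T),\qquad |e(t)|_\infty\le\beta\quad(t\ge T).\tag{17}
$$
*For this $k$, (16) holds for every $p>0$ with $c=\mathrm e^{pT}$.*

*Proof.* The first assertion follows from Lemma 2 and from $|\dot z_i|\le1$. Since $\underline d\le d\le\overline d$, both $\overline M(0)$ and $\underline M(0)$ are at most $|e(0)|_\infty$. Theorem 1 then gives the first bound in (17). Under (13) we have $\tau_0<T-\epsilon$, which gives the second. ∎

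Protocol (6) thus needs no early termination under these disturbances.

We next sharpen the expISS result for the nominal protocol. The gain restriction in [5, Theorem 5] can be removed by rescaling time. The content of the next theorem is that (16) holds on the full range of rates, with underestimates allowed. For overestimates, corresponding bounds appear in [6].

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, let $x(0)\ge0$, and let $0<w_{\min}\le\underline w_{ij}$ for all edges. For every $\eta>0$ and $p\in(0,\eta)$, the nominal DBMC (2) with weights $w_{ij}(t)$ satisfies (16) with*
$$
c=\Big(\frac{\eta}{\eta-p}\Big)^{\max\{n-1,\ |d|_\infty/w_{\min}\}}.
$$
*There is a three-node graph on which (16) fails for $p=\eta$ and every constant $c$.*

## V. Comparison on line graphs

The simulations in [5] found line graphs to be slow instances. We give an analytical comparison on these graphs in place of numerical experiments.

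Consider the undirected line with nodes $0,\dots,N$, source $0$ and unit weights, so that $d_i=i$. Start from
$$
x_i(0)=i+i/N.\tag{18}
$$
These are overestimates with $|e(0)|_\infty=1$. By Corollary 1(a), protocol (6) with $k\equiv2/T$ and $\epsilon=T/2$ settles by time $T$, with inputs bounded by $2/T$, for every $N$.

For additive distances, all the protocols in [5]–[7] have the form
$$
\dot x_i=g(t,m_i-x_i)\tag{19}
$$
before the deadline $T$, where $g$ is continuous on $[0,T)\times\mathbb R$ and $r\,g(t,r)\ge0$. No fixed protocol of this form has the property just described.

**Proposition 1.** *Fix such a function $g$ and any $U>0$. For all sufficiently large $N$, no solution of (19) starting from (18) both reaches $d$ by time $T$ and satisfies $|\dot x_i|\le U$ for all $i$.*

*Proof.* Choose $T'\in(0,T)$ with $U(T-T')<1/2$, and let
$$
\nu_N=\max\{|g(t,r)|:0\le t\le T',\ |r|\le1/N\}.
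$$
Continuity and the sign condition give $g(t,0)=0$, so $\nu_N\to0$.

Let $W=\max_i\{i/N-e_i\}$, so that $W(0)=0$. If $W>0$, an active node $i$ is not the source, and each neighbor $j=i\pm1$ satisfies
$$
x_j+1-x_i=(j-i)+1+e_j-e_i\ge(j-i)(1+1/N)+1\ge-1/N.
$$
Thus $\dot W=-g(t,m_i-x_i)\le\nu_N$ on $[0,T']$ whenever $W>0$. For large $N$, it follows that $e_N(t)\ge1-T'\nu_N\ge1/2$ on $[0,T']$. At speed at most $U$, node $N$ cannot remove this error by time $T$. ∎

The PT protocols of [5] and [7] do meet the deadline. With their parameters fixed, their peak inputs on this family must therefore tend to infinity with $N$.

## VI. Conclusions

Under a common speed limit satisfying Assumption 3, a continuous memoryless feedback computes shortest path distances within any chosen $\epsilon$ of the centralized minimum time, with no knowledge of the graph. This yields time-invariant PT stabilization and the optimal error bound under perturbations that keep the weights in compact positive intervals. We also obtained time-invariant PT stabilization for generalized distances, and the full range of expISS rates of the nominal DBMC from non-negative initial states. Time-optimality under node-dependent speed limits, communication delays or error-amplifying kernels is not settled here.

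## Appendix

**Proof of Theorem 1.** The right-hand side of (6) is continuous in $(x,w)$, and $w(t)$ is measurable with values in a compact set of positive weights. Carathéodory's theorem gives local solutions, which are $C^1$ for constant weights. They obey (3) because $|\sigma|\le1$.

*Monotonicity and global existence.* The sources show that $\overline M,\underline M\ge0$. Suppose $\overline M>0$ and $i$ is active. Then $i\notin S$, and a true parent $j$ for the weights $\overline w$ satisfies
$$
x_j^++w_{ij}(t)\le\overline d_j+\overline M+\overline w_{ij}=x_i.
$$
Hence $r_{ij}\le0$ and $\dot x_i\le0$. Suppose instead that $\underline M>0$ and $i$ is active. Then $i\notin S$, and every neighbor satisfies
$$
x_j^++w_{ij}(t)\ge\underline d_j-\underline M+\underline w_{ij}\ge x_i.
$$
Hence $\dot x_i\ge0$. Both functions are therefore non-increasing, so every solution is bounded and extends to $[0,\infty)$.

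*Uniqueness.* Two solutions with the same initial state remain in a common compact box. The function $\max\{|r_{ij}|,\delta_{ij}\}$ is positive and continuous in $(x,w)$. It is therefore at least some $\kappa>0$ along both solutions, on all edges. Replacing $\delta_{ij}$ by $\max\{\delta_{ij},\kappa\}$ does not change $\sigma$ along them. On $\mathbb R\times[\kappa,\infty)$, the function $\sigma$ is non-decreasing in $r$ and Lipschitz in $\delta$ with constant $1/(2\kappa)$.

Write the two solutions as $z$ and $z'$, and let $D=|z-z'|_\infty$. Suppose $D>0$. By symmetry, take an active $i$ with $z_i-z_i'=D$. For every neighbor $j$, (9) gives $r_{ij}\le r_{ij}'$, and (5) gives $|\delta_{ij}-\delta_{ij}'|\le D$. Thus
$$
\sigma(r_{ij},\delta_{ij})\le\sigma(r_{ij}',\delta_{ij}')+\frac{D}{2\kappa}.
$$
Taking minima over $j$ gives $\dot D\le D/(2\kappa)$. Since $D(0)=0$, Grönwall's inequality yields $D\equiv0$. ∎

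**Proof of Lemma 3.** Peano's theorem gives local solutions. Since $\mu_i>0$, we have $x_i(t)\ge\min\{x_i(0),0\}$. If a neighbor $j$ satisfies $x_j^+\le B$ throughout, then $x_i(t)\le\max\{x_i(0),f_{ij}(B)\}$. Induction along paths to the sources bounds all states, so maximal solutions are global.

We use two facts. First, suppose $\dot y\le-\gamma\phi(y)$ whenever $y>0$ and $t\ge t_0$, where $\gamma>0$. While $y>0$, the quantity $\frac2\pi\arctan\sqrt y$ lies in $(0,1)$ and decreases at rate at least $\gamma$. Therefore
$$
y(t)\le0\qquad\text{for }t\ge t_0+1/\gamma.\tag{20}
$$
Second, for $b\ge0$ put $\gamma_i(b)=(2+b)^2/(T\omega_i)$. Since $0<\omega_i\le1$,
$$
T_b-T_{b-\omega_i}=\frac{T\omega_i}{(2+b)(2+b-\omega_i)}\ge\frac1{\gamma_i(b)}.\tag{21}
$$

(a) The claim holds for sources. We treat the other nodes by induction in increasing order of $d_i$. Choose $j$ with $d_i=f_{ij}(d_j)$, so that $d_j\le d_i-\omega_i$. For $t\ge T_{d_i-\omega_i}$, the claim for $j$ gives $x_j^+\le d_j$, and hence $\mu_i\le d_i$. At such times,
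$$
x_i>d_i\implies\dot x_i\le-\gamma_i(d_i)\,\phi(x_i-d_i).
$$
Now (20) and (21) give $x_i(t)\le d_i$ for $t\ge T_{d_i}$.

(b) The claim holds for sources, and it is trivial for $-1\le b\le0$. Let $\omega=\min_{i\notin S}\omega_i$. Suppose the claim holds for all nodes at all levels up to $l\omega$, for some integer $l\ge0$. Take $0<b\le(l+1)\omega$ and $i\notin S$, and put $a=\min\{b,d_i\}>0$.

Since $-1<a-\omega_i\le l\omega$, the induction hypothesis applies at level $a-\omega_i$. For $t\ge T_{a-\omega_i}$, each neighbor $j$ therefore satisfies $x_j^+\ge a-\omega_i$ or $x_j^+\ge d_j$. In the first case, $f_{ij}(x_j^+)\ge x_j^++\omega_i\ge a$. In the second, $f_{ij}(x_j^+)\ge f_{ij}(d_j)\ge d_i\ge a$. Hence $\mu_i\ge a$, and
$$
x_i<a\implies\dot x_i\ge\gamma_i(a)\,\phi(a-x_i).
$$
Applying (20) to $y=a-x_i$ and using (21), we get $x_i(t)\ge a$ for $t\ge T_a$. Since $T_a\le T_b$, the induction is complete. ∎

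**Proof of Theorem 5.** The right-hand side of (2) is globally Lipschitz in $x$, so solutions are unique and global. Put $e_0=|e(0)|_\infty$ and $q=\eta/(\eta-p)>1$. Then $\eta(1/q-1)=-p$.

*Upper bound.* Fix a true parent of each non-source node for the weights $\overline w$. Let $h_i\le n-1$ be the number of parent steps from $i$ to $S$. We show by induction on $h_i$ that
$$
y_i(t):=x_i(t)-\overline d_i\le B_i(t):=q^{h_i}e_0\,\mathrm e^{-pt}.\tag{22}
$$
This holds for sources. If $j$ is the parent of $i$, then
$$
\dot y_i\le\eta(y_j-y_i)\le\eta(B_i/q-y_i),\qquad \dot B_i=\eta(B_i/q-B_i).
$$
Thus $\frac{d}{dt}(y_i-B_i)\le-\eta(y_i-B_i)$. Since $y_i(0)\le e_0\le B_i(0)$, (22) follows.

*Lower bound.* We use Kruzhkov's exponential change of variable (see [13]). Let $\lambda=(\ln q)/w_{\min}$ and
$$
W=\max_{i\in V}\{\mathrm e^{-\lambda x_i}-\mathrm e^{-\lambda\underline d_i}\}\ge0.
$$
For $i\notin S$, the inequality $s\le\mathrm e^s-1$ gives
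$$
\tfrac{d}{dt}\mathrm e^{-\lambda x_i}=\eta\,\mathrm e^{-\lambda x_i}\lambda(x_i-m_i)\le\eta\big(\mathrm e^{-\lambda m_i}-\mathrm e^{-\lambda x_i}\big).
$$
Bellman's equation and $\mathrm e^{-\lambda\underline w_{ij}}\le1/q$ give
$$
\mathrm e^{-\lambda m_i}\le\max_{j\in\mathcal N(i)}\mathrm e^{-\lambda\underline w_{ij}}\big(\mathrm e^{-\lambda\underline d_j}+W\big)\le\mathrm e^{-\lambda\underline d_i}+W/q.
$$
When $W>0$, every active node is a non-source node, so $\dot W\le\eta(W/q-W)=-pW$. Since $x(0)\ge0$ and $\underline d\le d$, we have $W(0)\le\lambda e_0$. Convexity of the exponential gives $\lambda\mathrm e^{-\lambda\underline d_i}(\underline d_i-x_i)\le W$. Therefore
$$
\underline d_i-x_i(t)\le q^{|d|_\infty/w_{\min}}\,e_0\,\mathrm e^{-pt}.\tag{23}
$$
Combining (15), (22) and (23) proves (16).

*Sharpness.* Take the unperturbed line $0,1,2$ with source $0$, unit weights and $e_1(0)=e_2(0)=1$. The solution is $e_1(t)=\mathrm e^{-\eta t}$ and $e_2(t)=(1+\eta t)\mathrm e^{-\eta t}$. Here $\beta=0$, so (16) fails for $p=\eta$ and every $c$. ∎
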